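\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\title{The Frobenius Norm Governs the Inductive Generalization Gap of Graph Convolutional Networks on Growing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a growing graph, a graph convolutional network (GCN) is trained on nodes that have had time to collect neighbors and is tested on a node that has just arrived. The PAC-Bayesian bounds of Tang and Liu control one insertion, provided that the new node attaches like a random old one. We ask which graphs allow the generalization gap to stay small as insertions are repeated, under any attachment rule. The answer is given by $\rho=\|\hat A\|_{\rm F}^2/n$, where $\hat A$ is the normalized adjacency matrix and $n$ is the number of nodes. We exhibit a single one-layer GCN with i.i.d.\ data whose long-run average gap is at least a constant times the long-run average of $\rho$, on every growing graph. Conversely, copies of any connected graph can be grown so that all one-layer GCNs have limiting gap $O(\rho^{1/3})$. Both exponents are optimal. At every depth, if the average degree is bounded, the gap can vanish for all tasks only when, at almost all times, $o(n)$ hubs meet all but $o(n)$ edges. For two layers, small $\rho$ is no longer sufficient.
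\end{abstract}

\section{Introduction}

Graph convolutional networks (GCNs) \citep{kipf} classify a node from a degree-normalized sum of the features around it. Their weights do not depend on the graph, so a trained model can be applied to nodes that join later \citep{hamilton}. This use compares two different kinds of node. A training node is seen together with all the neighbors it has acquired since it joined. A test node is seen only with the neighbors it has on arrival.

Most generalization theory for node classification does not meet this difference. Transductive bounds keep the graph fixed \citep{esser,cong,tang23}. The inductive bounds of \citet{vasileiou} use many independent graphs, and \citet{keriven26} test on a fresh graph from the same random model. \citet{tang25} study the arrival of one node in the training graph itself. Their bounds contain the total variation distance between the true attachment law and an auxiliary law, under which the new node copies the connections of a uniformly chosen old node. Their two-layer bound has the further term $\rho=\|\hat A\|_{\rm F}^2/n$. They verify that it vanishes on certain graphs made of hubs and leaves, and ask whether such terms can be avoided. It is also known that growth shifts the representations of old nodes. \citet{su} bound the resulting risk from above by a discrepancy, and \citet{zargarbashi} correct conformal prediction for this shift under exchangeability. Closest to our lower bound, \citet{lu} show that the output of a randomly perturbed one-layer network at a fixed node must drift when every new edge has positive probability. Drift of individual nodes does not by itself force a generalization gap, since it may cancel in the average loss.

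In this work we ask the following question: \emph{if the attachment rule may be chosen freely, which graphs can be grown with a generalization gap that stays small?} The point is that the test node of one step is a training node of the next, so a small gap at all times constrains the graph. We show that the constraint is measured by $\rho$, already for one layer. First, one fixed learning problem has time-averaged gap $\Omega(\rho)$ on every growing graph. Second, a degree-dependent random arrival order achieves gap $O(\rho^{1/3})$ for all one-layer networks. Neither statement assumes anything about the degrees, and neither exponent can be improved. Third, at any depth, graphs made of hubs and leaves are the only graphs of bounded average degree on which the gap can vanish for all learning problems. Thus a bound can hide $\rho$ in another term, but it cannot become small on ordinary sparse growing graphs. The conclusion resembles the classical fact that exchangeable infinite graphs are dense or empty \citep{orbanz}. Here no symmetry is assumed, and only the expected loss of a GCN is required to match.

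Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations of Graphs and Time Averages}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The logarithmic average of a sequence $(x_n)$ is
\[
\langle x_n\rangle_T=\frac1{h_T}\sum_{n=1}^T\frac{x_n}{n+1},\qquad h_T=\sum_{n=1}^T\frac1{n+1}\sim\log T .
\]
Its limit points lie between $\liminf x_n$ and $\limsup x_n$.

Graphs are simple and undirected. A node $v$ has neighbor set $\Nb(v)$ and degree $d_v$, and we put $D_v=d_v+1$. For the adjacency matrix $A$, the normalized matrices with and without self-loops are
\[
\tilde A_{uv}=\frac{(A+I)_{uv}}{\sqrt{D_uD_v}},\qquad \hat A_{uv}=\frac{A_{uv}}{\sqrt{d_ud_v}},
\]
where isolated nodes give zero rows of $\hat A$. Both have spectral norm at most one. For a graph $G$ with $n$ nodes, let
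\[
\rho(G)=\frac{\|\hat A\|_{\rm F}^2}{n}=\frac2n\sum_{uv\in E(G)}\frac1{d_ud_v}\in[0,1].
\]
The sum is the general Randi\'c index $R_{-1}$ \citep{cavers}.

For sparse graphs, small $\rho$ has a simple meaning. If deleting $k$ nodes leaves $m$ edges, then $n\rho\le2(k+m)$. Conversely, suppose that $\rho>0$ and that the average degree is $\bar d$. Then at most $\bar d\rho^{1/3}n$ nodes have degree above $\rho^{-1/3}$, and deleting them leaves at most $\rho^{1/3}n/2$ edges. So for bounded average degree, $\rho\to0$ if and only if $o(n)$ nodes meet all but $o(n)$ edges. We call such graphs \emph{hub--leaf graphs}.

\subsection{Graph Convolutional Networks and Problem Setting}

A \emph{growing graph} is a possibly random sequence $(G_n)_{n\ge1}$ in which $G_n$ has node set $[n]$ and is the subgraph of $G_{n+1}$ induced on $[n]$. Thus $G_v$ is the graph at the arrival of node $v$. We put $\rho_n=\rho(G_n)$. Node $v$ carries a data point $S_v=(X_v,Y_v)$.

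A GCN of depth $L$, with weights $W=(W_1,\dots,W_L)$ and propagation matrix $P\in\{\tilde A,\hat A\}$, computes
\[
X^{(0)}=X,\qquad X^{(l)}=\phi\big(PX^{(l-1)}W_l\big),
\]
where $\phi$ is the ReLU. Its output $f_v(G)$ at node $v$ of the graph $G$ is row $v$ of $X^{(L)}$. As in \citet{tang25}, the one-layer GCN uses $\tilde A$ and the two-layer GCN uses $\hat A$, unless stated otherwise. The empirical risk, the expected risk and the inductive generalization gap at time $n$ are
\[
\widehat R_n=\frac1n\sum_{v=1}^n\ell(f_v(G_n),Y_v),\qquad
R_n=\E\big[\ell(f_{n+1}(G_{n+1}),Y_{n+1})\,\big|\,S_1,\dots,S_n,G_n\big],
\]
and $\gap_n=R_n-\widehat R_n$. We write $\gap_n(W)$ to show the weights. The new node is evaluated by running the network on the enlarged graph. For one layer, this amounts to taking the last row of $\tilde A(G_{n+1})$ as the aggregation coefficients of \citet{tang25}. For two layers they freeze the coefficients between old nodes, whereas we renormalize them.

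Our main auxiliary quantity is the \emph{arrival bias}
\[
\Delta_n=\frac1n\sum_{v=1}^n\E\big[\ell(f_v(G_v),Y_v)-\ell(f_v(G_n),Y_v)\big].
\]
It compares the loss that the nodes incurred on arrival, a prequential loss in the sense of \citet{dawid}, with their present training loss. When $G_n$ is a fixed graph $H$ whose nodes arrived in the order $\pi$, we write $\Delta(H,\pi)$.

Finally, let $H$ be a finite connected graph with at least two nodes. A growing graph is \emph{modeled on $H$} if, almost surely, all but $o(n)$ nodes of $G_n$ lie in components isomorphic to $H$. This prescribes what the training graph looks like and leaves the attachment rule free.

\subsection{Assumptions}

The first assumption consists of the usual norm and loss conditions, with all constants scaled to one.
\begin{assumption}\label{a1}
The features satisfy $\|X_v\|\le1$ and the weights satisfy $\|W_l\|\le1$. On the nonnegative orthant, where the outputs lie, $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$.
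\end{assumption}
The second removes dependence and non-stationarity from the data, so that any persistent gap is caused by the graph.
\begin{assumption}\label{a2}
The data points $S_1,S_2,\dots$ are i.i.d.\ and independent of the growing graph.
\end{assumption}
A \emph{task} is a data distribution, a fixed choice of weights and a loss that satisfy both assumptions. Scalar outputs may be padded with zeros. Fixed weights correspond to a PAC-Bayesian prior and posterior equal to the same point mass. Moreover, if $\gap_n\le\beta_n$ with probability $1-\delta$ and $\beta_n\ge0$, then $\E\beta_n\ge\E\gap_n-\delta$. Lower bounds for tasks therefore apply to every generalization bound that covers this setting.

\section{Main Results}\label{sec:main}

\subsection{The Generalization Gap under Repeated Insertions}

We begin with two facts that hold at every depth. The first says that the gap and the arrival bias have the same long-run average.
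\begin{proposition}\label{p:avg}
For every growing graph, every task and every $T\ge1$,
\[
\big|\langle\E\gap_n\rangle_T-\langle\Delta_n\rangle_T\big|\le 1/h_T .
\]
\end{proposition}
A long horizon is needed here. If the nodes of any finite graph arrive in uniformly random order, then $\E R_n=\E\widehat R_{n+1}$, so the expected gaps sum to at most one. The obstruction that we study cannot be seen from a single insertion.

The second fact reduces the choice of an attachment rule to the choice of an arrival order.
\begin{proposition}\label{p:tile}
Let $H$ be a finite connected graph with at least two nodes.
\begin{enumerate}
\item[(i)] For every task and every growing graph modeled on $H$, we have $\limsup_n\E\gap_n\ge\min_\pi\Delta(H,\pi)$.
\item[(ii)] For every random order $\pi$ of $H$, there is a growing graph modeled on $H$ such that, for every architecture, data distribution and loss,
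\[
\E\sup_W\big|\gap_n(W)-\E_\pi\Delta(H,\pi)\big|\longrightarrow0 .
\]
The supremum is over the weights allowed by Assumption~\ref{a1}, and $\Delta$ is evaluated at $W$. This remains true without Assumption~\ref{a2} if the copies of $H$ receive independent samples from an arbitrary joint law of $(S_v)_{v\in H}$.
\end{enumerate}
\end{proposition}
Part (ii) is uniform in the weights, so it applies to every data-dependent posterior. Its last sentence allows features and labels that are correlated with the topology.

\subsection{Lower and Upper Bounds for One-Layer GCN}

We now describe one task that has a positive arrival bias on every graph with an edge, in every order. The label is uniform on $\{1,2\}$, the feature is its one-hot encoding, and $W=I$. For an output $z\in\mathbb R^2$ and a label $y$, let $\sigma$ be $z_y-z_{3-y}$ clipped to $[-4,4]$, and let $\tau$ be $z_1+z_2$ clipped to $[0,2]$. The loss is
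\begin{equation}\label{loss}
\ell(z,y)=\frac{40+\sigma\,(4+\tau-\sigma)}{49}.
\end{equation}

\begin{theorem}\label{t:lower}
This task satisfies $\Delta(H,\pi)\ge\rho(H)/3136$ for every finite graph $H$ and every order $\pi$. Consequently, for every growing graph and every $T\ge1$,
\[
\langle\E\gap_n\rangle_T\ \ge\ \frac1{3136}\Big\langle\frac{\E\|\hat A(G_n)\|_{\rm F}^2}{n}\Big\rangle_T-\frac1{h_T}.
\]
\end{theorem}
Thus the expression that \citet[Theorem~3.4]{tang25} add to their upper bound at the second layer is, on average over time, a lower bound at the first.

The proof starts from the fact that the self-loop weight $1/D_v$ can only decrease. This fact alone yields a bound of order $\rho^2$, because a node of large degree hardly changes its self-loop weight when it gains a leaf. The other two terms of the loss \eqref{loss} record the mean and the variance of the neighbors' contribution. They are balanced so that each edge $uv$ adds a positive multiple of $1/(d_ud_v)$, whatever happens to its endpoints later. The weaker bound needs no special loss.

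\begin{corollary}\label{c:ce}
Keep the data of Theorem~\ref{t:lower}, use the softmax cross-entropy loss, and let $W'$ be the matrix that swaps the two coordinates. For every growing graph and every $T\ge1$,
\[
\big\langle\E\gap_n(W')-\E\gap_n(I)\big\rangle_T\ge\tfrac1{16}\langle\E\rho_n^2\rangle_T-1/h_T .
\]
\end{corollary}

We turn to the converse. The two obvious orders fail even when $\rho$ is small. In a uniformly random order of a star, half of the leaves arrive isolated on average. In the order of decreasing degree on $K_{m,2m}$, a whole side arrives isolated. The order that we use is random, but it admits a node of degree $d$ only after a delay that shrinks with $d$.

\begin{theorem}\label{t:upper}
Every graph $H$ with $N$ nodes has a random order $\pi$, depending only on $H$, with the following property. For any features with $\|x_v\|\le1$, let $z_v$ be row $v$ of $\tilde AX$ computed in $H$, and let $z_v^\pi$ be the same row computed at the arrival of $v$. Then
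\[
\frac1N\sum_v\E_\pi\|z_v^\pi-z_v\|\le135\,\rho(H)^{1/3}.
\]
\end{theorem}

To combine the two theorems, define for $L\in\{1,2\}$ the smallest limiting gap that is compatible with the topology $H$:
\[
\kappa_L(H)=\inf_{(G_n)\text{ modeled on }H}\ \ \sup_{\text{tasks of depth }L}\ \ \limsup_{n\to\infty}\E|\gap_n| .
\]
\begin{theorem}\label{t:main}
For every finite connected graph $H$ with at least two nodes,
\[
\frac{\rho(H)}{3136}\le\kappa_1(H)\le135\,\rho(H)^{1/3}.
\]
Both exponents are optimal. There are graphs with arbitrarily small $\rho$ and $\kappa_1\le10\rho$, and there are graphs with arbitrarily small $\rho$ and $\kappa_1\ge\rho^{1/3}/10$.
\end{theorem}
In particular, $\kappa_1(H_k)\to0$ if and only if $\rho(H_k)\to0$. Both extremes are hub--leaf graphs. The first is a star with a small matching among its leaves. The second is a complete bipartite graph with about $m$ hubs and $4m^3$ leaves. There, a leaf that arrives before many of the hubs puts too much weight on itself, while an early leaf that arrives after them puts too much weight on the hubs.

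\subsection{Lower Bounds for Two-Layer and Deeper GCN}

On sparse graphs, depth does not remove the obstruction.
\begin{theorem}\label{t:deep}
Fix a depth $L\ge1$ and either propagation matrix $P\in\{\tilde A,\hat A\}$. Let $(G_n)$ be a growing graph with $\sup_n\E|E(G_n)|/n<\infty$. If $\limsup_n\E\gap_n\le0$ for every task of depth $L$, then $\langle\E\rho_n\rangle_T\to0$.
\end{theorem}
Thus, outside a set of times of logarithmic density zero, $G_n$ must be a hub--leaf graph with high probability. This excludes every growing graph with $\Theta(n)$ edges and uniformly integrable degrees, such as connected graphs of bounded degree and linear preferential attachment, whose degree distribution was determined by \citet{bollobas}.

The converse part of Theorem~\ref{t:main}, however, is special to one layer.
\begin{proposition}\label{p:two}
Let $H_k$ be a clique on $k$ hubs with $k$ pendant leaves at each hub, where $k\ge800$ is a multiple of $8$. Its average degree is below $3$ and $\rho(H_k)\le2/(k+1)$. Hence $\kappa_1(H_k)\to0$, whereas $\kappa_2(H_k)\ge1/65$.
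\end{proposition}

It remains to explain where $\rho$ is hidden in the one-layer bound of \citet[Theorem~3.3]{tang25}. Let ${\rm TV}_n$ be the total variation distance, given $G_n$, between the law of the neighbor set of node $n+1$ on arrival and the law of the neighbor set of a uniform node of $G_n$. The neighbor set is a function of the aggregation coefficients, so their attachment term is at least ${\rm TV}_n$.
\begin{proposition}\label{p:rank}
Every growing graph satisfies $\E\rho_n\le\frac2n\sum_{t<n}\E\,{\rm TV}_t$.
\end{proposition}
So if the attachment term of their one-layer bound tends to zero along a growing graph, the additional Frobenius term of their two-layer bound tends to zero automatically.

\section{Discussion and Conclusion}\label{sec:disc}

We have determined which topologies allow a one-layer GCN to keep generalizing to the next node, and shown that the same condition is necessary at every depth on sparse graphs. Three points about the scope of these results deserve mention.
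\begin{itemize}
\item \textbf{Problem setting.} Edges are never deleted, and this matters. By deleting old edges at random one can keep $G_n$ distributed as the Erd\H{o}s--R\'enyi graph $G(n,1/n)$, for which $\E R_n=\E\widehat R_{n+1}$. The lower bounds also concern particular tasks. They limit general guarantees, but do not say that every data set has a gap.
\item \textbf{Choice of empirical risk.} The obstruction comes from evaluating old nodes in the present graph. If each training node is instead evaluated in the graph at its arrival, the proof of Proposition~\ref{p:avg} shows that the averaged expected gap of fixed weights is at most $1/h_T$ on every growing graph.
\item \textbf{Depth.} Theorem~\ref{t:deep} is qualitative and assumes bounded average degree. Proposition~\ref{p:two} shows that a characterization for two layers needs more than $\rho$, and we do not have one. We have not optimized the numerical constants.
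\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:avg}}
Let $b_v=\E\ell(f_v(G_v),Y_v)$ and $\bar b_n=\frac1n\sum_{v\le n}b_v\in[0,1]$. Then $\E R_n=b_{n+1}$ and $\E\widehat R_n=\bar b_n-\Delta_n$. Hence
\[
\frac{\E\gap_n-\Delta_n}{n+1}=\frac{b_{n+1}-\bar b_n}{n+1}=\bar b_{n+1}-\bar b_n .
\]
Summing over $n\le T$ proves the claim.

\subsection{Proof of Proposition~\ref{p:tile}}
(i) The output at a node depends only on its component. Given $G_n$, each component isomorphic to $H$ therefore contributes $|H|\,\Delta(H,\pi)$ to $n\Delta_n$ for some order $\pi$. Every other node contributes at least $-1$. So $\liminf_n\Delta_n\ge\min_\pi\Delta(H,\pi)$, and Proposition~\ref{p:avg} applies.

(ii) Let $N=|H|$. Draw independent $J_1,J_2,\ldots\in[N]$ with
\[
\mathbb P(J_n=j)=\frac1N+\frac{N+1-2j}{N^2n^{1/3}}.
\]
If $J_n=1$, open a new copy of $H$, with its own independent order and data, and insert its first node. If $J_n=j>1$, choose uniformly a copy that has exactly $j-1$ nodes and insert its next node. If there is no such copy, the step \emph{fails}, and we insert a node with fresh data that stays isolated. When the data within a copy are i.i.d., this process satisfies Assumption~\ref{a2}.

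Among the first $n$ steps, let $M_j$ count those of type $j$, and let $F_j$ count those of type $j$ that fail. For $j<N$, the number of copies with exactly $j$ nodes is
\[
C_j=(M_j-F_j)-(M_{j+1}-F_{j+1}).
\]
By Hoeffding's inequality and the Borel--Cantelli lemma, $M_j-M_{j+1}\sim3n^{2/3}/N^2$ almost surely. We have $F_1=0$. If $F_j$ stays bounded, then $C_j\to\infty$, so $F_{j+1}$ stays bounded. By induction there are finitely many failures, and $C_j\to\infty$ with $C_j=o(n)$ for each $j<N$. In particular the graph is modeled on $H$.

Fix $W$, and let $\lambda_j$ be the expected loss on arrival of the $j$-th node of a copy. Call the record of which copy grows at each step the \emph{schedule}. Given the schedule, the orders and data of the copies are i.i.d. Condition on the schedule up to time $n$ and on all orders and data drawn so far. Given also $J_{n+1}=1$, the expected loss of node $n+1$ is $\lambda_1$. Given $J_{n+1}=j>1$, it is an average over $C_{j-1}$ copies, which tends to $\lambda_j$ in probability by Chebyshev's inequality.

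The conditional expected loss is bounded, so it tends to $\frac1N\sum_j\lambda_j$ in $L^1$. The same holds for $R_n$, which is a further conditional expectation of it. Likewise, $\widehat R_n$ tends in $L^1$ to the expected training loss on one complete copy. Thus $\gap_n(W)\to\E_\pi\Delta(H,\pi)$ in $L^1$.

All components have at most $N$ nodes, so both sides are Lipschitz in $W$, uniformly in $n$. A finite net of the compact set of weights gives the uniform statement. Independence of the data within a copy was not used.

\subsection{Proof of Theorem~\ref{t:lower}}
Let $\ell_0=\sigma(4+\tau-\sigma)$. It takes values in $[-40,9]$, and its partial derivatives in $\sigma$ and $\tau$ are at most $14$ and $4$ in absolute value. So it is $18\sqrt2$-Lipschitz in $z$, and the loss \eqref{loss} satisfies Assumption~\ref{a1}.

\paragraph{The expected loss at one node.} For a node $v$ of any graph, put
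\[
a=\frac1{D_v},\qquad p=\sum_{u\in\Nb(v)}\tilde A_{vu},\qquad r=\sum_{u\in\Nb(v)}\tilde A_{vu}^2\le\frac12 .
\]
The ReLU acts as the identity here. We have $z_1+z_2=a+p$ and
\[
\mu:=z_{Y_v}-z_{3-Y_v}=a+Z,\qquad Z=\sum_{u\in\Nb(v)}\tilde A_{vu}\varepsilon_u,
\]
where the $\varepsilon_u$ are independent uniform signs. The number $k=4+\min(a+p,2)$ is deterministic, and
\[
\E[\mu(k-\mu)]=4a+a\min(p,2-a)-r .
\]
If $|\mu|\le4$, then $\ell_0=\mu(k-\mu)$. Otherwise $|Z|>3$, and
\[
|\ell_0-\mu(k-\mu)|=|\mu-\sigma|\,|k-\mu-\sigma|\le(|Z|-3)(|Z|+11)\le\frac{Z^2}{12}\cdot2Z^2 .
\]
Since $\E Z^4\le3r^2\le3r/2$, clipping changes the expectation by at most $r/4$.

Next, $\min(p,2-a)=p$ when $p\le1$. Therefore, by H\"older's inequality and $ad_v\le1$,
\[
0\le ap-a\min(p,2-a)\le ap^4=a^3\Big(\sum_{u\in\Nb(v)}D_u^{-1/2}\Big)^4\le\sum_{u\in\Nb(v)}D_u^{-2}.
\]
Altogether,
\begin{equation}\label{node}
4a+ap-\tfrac54r-\sum_{u\in\Nb(v)}D_u^{-2}\ \le\ \E\ell_0\ \le\ 4a+ap-\tfrac34r .
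\end{equation}

\paragraph{Summing over edges.} Number the $N$ nodes of $H$ in the order $\pi$, so that $H=G_N$. For an edge $uv$ with $u<v$, put
\[
s=D_u(G_v)^{-1/2},\quad t=D_v(G_v)^{-1/2},\quad \bar s=D_u(H)^{-1/2},\quad \bar t=D_v(H)^{-1/2}.
\]
Then $\bar s\le s$ and $\bar t\le t$. The arrival of $v$ lowers $1/D_u$ by $\frac1{D-1}-\frac1D\ge s^4$, where $D=D_u(G_v)$. Hence
\begin{equation}\label{age}
\sum_u\Big(\frac1{D_u(G_u)}-\frac1{D_u(H)}\Big)\ge\sum_{\rm edges}s^4 .
\end{equation}
Apply the lower bound in \eqref{node} to each $v$ in $G_v$, and the upper bound to each $v$ in $H$. An edge is seen on arrival only from its later endpoint, and in $H$ from both endpoints. Using \eqref{age} and writing $\Psi(t,s)=t^3s-\frac54t^2s^2$, we obtain
\begin{align}
49N\Delta(H,\pi)&\ge\sum_{\rm edges}\Big[4s^4+t^3s-\tfrac54t^2s^2-s^4-\bar t^{\,3}\bar s-\bar s^3\bar t+\tfrac32\bar s^2\bar t^{\,2}\Big]\notag\\
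&=\sum_{\rm edges}\Big[3s^4+\Psi(t,s)-\Psi(\bar t,\bar s)+\tfrac14\bar s^2\bar t^{\,2}-\bar s^3\bar t\,\Big].\label{edges}
\end{align}

\paragraph{The contribution of one edge.} On $[0,\infty)$, the function $x\mapsto\Psi(x,s)$ decreases from $0$ to $\Psi(5s/6,s)=-\frac{125}{432}s^4$ and then increases. So
\[
\Psi(t,s)-\Psi(\bar t,s)\ge-\tfrac{125}{432}s^4 .
\]
Also $\partial_y\Psi(x,y)=x^3-\frac52x^2y\ge-\frac{125}{54}y^3$ for $x,y\ge0$, with equality at $x=5y/3$. Integrating over $y\in[\bar s,s]$ gives
\[
\Psi(\bar t,s)-\Psi(\bar t,\bar s)\ge-\tfrac{125}{216}s^4 .
\]
Thus $\Psi(t,s)-\Psi(\bar t,\bar s)\ge-s^4$. Finally, $\bar s^3\bar t\le2s^4+\frac18\bar s^2\bar t^{\,2}$ by the AM--GM inequality. Each summand in \eqref{edges} is therefore at least
\[
\frac{\bar s^2\bar t^{\,2}}8\ge\frac1{32\,d_ud_v},
\]
with degrees taken in $H$. This gives $49\Delta(H,\pi)\ge\rho(H)/64$.

For a random growing graph, conditioning on $G_n$ gives $\Delta_n\ge\E\rho_n/3136$. Proposition~\ref{p:avg} completes the proof.

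\subsection{Proof of Corollary~\ref{c:ce}}
The losses at $W'$ and at $I$ are $\log(1+e^{\mu})$ and $\log(1+e^{-\mu})$. Their difference is $\mu$, whose mean given the graph is $1/D_v\in[0,1]$. The proof of Proposition~\ref{p:avg} therefore applies to this difference. Its arrival bias on $H$ is $\alpha$, where $N\alpha$ is the left side of \eqref{age}. Since $\sum_{\rm edges}\bar t^{\,4}\le\sum_vd_v/D_v^2\le N/4$, the Cauchy--Schwarz inequality gives
\[
\frac{N\rho(H)}8\le\sum_{\rm edges}\bar s^2\bar t^{\,2}\le\sqrt{N\alpha}\,\sqrt{N/4}.
\]
Hence $\alpha\ge\rho(H)^2/16$, which proves the claim.

\subsection{Proof of Theorem~\ref{t:upper}}
In any graph, we split $z_v=x_v/D_v+y_v$ into its \emph{self part} and its \emph{neighbor part}, and put $r_v=\sum_{u\in\Nb(v)}\tilde A_{uv}^2\le1/2$. We use the elementary bound
\begin{equation}\label{bin}
\E[1/B]\le\frac1{tD}\qquad\text{if }B=j+{\rm Bin}(D-j,t),\quad j\in\{1,2\}.
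\end{equation}
For $j=1$ the expectation equals $(1-(1-t)^D)/(tD)$, and the case $j=2$ follows by stochastic domination.

\paragraph{A sampling estimate.} We first prove a degree-free estimate in the spirit of the convergence results of \citet{keriven20}. Take any graph with at most $N$ nodes. Keep $v$, keep every other node independently with probability $t$, and let $y_v^t$ be the neighbor part at $v$ in the induced subgraph. We claim that
\begin{equation}\label{sample}
\sum_v\E\|y_v^t-y_v\|\le4\Big(\frac Nt\sum_vr_v\Big)^{1/2}.
\end{equation}
Let $I_u$ indicate that $u$ is kept, let $B_u$ be one plus its number of kept neighbors, and put $\alpha_u=\sqrt{tD_u/B_u}$. Then
\[
y_v^t-y_v=\sum_{u\in\Nb(v)}\Big(\frac{I_u}t-1\Big)\tilde A_{uv}x_u+\sum_{u\in\Nb(v)}\frac{I_u}t(\alpha_u\alpha_v-1)\tilde A_{uv}x_u .
\]
The first sum has independent centered terms, so its expected norm is at most $\sqrt{r_v/t}$.

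For the second sum, condition on $I_u=1$ and let $w\in\{u,v\}$. Then $\E\alpha_w^2\le1$ by \eqref{bin}. By Jensen's inequality, $\E\alpha_w\ge(1+2/(tD_w))^{-1/2}\ge1-1/(tD_w)$. Hence $\E(\alpha_w-1)^2\le2/(tD_w)$, and
\[
\E|\alpha_u\alpha_v-1|\le\E\big[\alpha_u|\alpha_v-1|\big]+\E|\alpha_u-1|\le\sqrt{2/t}\,\big(D_u^{-1/2}+D_v^{-1/2}\big).
\]
Note that $D_v^{-1/2}\sum_{u\in\Nb(v)}\tilde A_{uv}\le\sqrt{r_v}$. By symmetry, the second sums contribute at most $2\sqrt{2/t}\sum_v\sqrt{r_v}$ in total. Since $1+2\sqrt2\le4$, the Cauchy--Schwarz inequality gives \eqref{sample}.

\paragraph{The order.} We may assume that $H$ has an edge. Put $\eta=\rho(H)^{1/3}\in(0,1]$, so that $\sum_vr_v\le\eta^3N$. Let $V_0$ be the set of all nodes, and for $k\ge1$ let
\[
V_k=\{v:D_v>2^k/\eta\}.
\]
Draw independent uniform variables $U_v\in(0,1)$. The \emph{level} of $v$ is the largest $k\ge0$ with $v\in V_k$ and $U_v\le4^{1-k}$. Nodes arrive by decreasing level, and by increasing $U_v$ within a level. If $v$ has level $k$ and $U_v=t$, its predecessors form the set
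\begin{equation}\label{pred}
\{u\in V_{k+1}:U_u\le4^{-k}\}\cup\{u\in V_k:U_u<t\}.
\end{equation}
Put $g_v(t)=\E\big[\|z_v^\pi-z_v\|\,\big|\,U_v=t\big]$. The sum that we must bound is
\begin{equation}\label{split}
\sum_{k\ge1}\int_{4^{-k}}^{4^{1-k}}\sum_{v\in V_k}g_v(t)\,dt\ +\ \sum_{k\ge0}\int_0^{4^{-k}}\sum_{v\in V_k\setminus V_{k+1}}g_v(t)\,dt .
\end{equation}

Let $\epsilon_k(v)=|\Nb(v)\setminus V_k|/D_v$, and note that $\epsilon_k(v)\le2^kr_v/\eta$. Call $v$ \emph{$k$-bad} if $\epsilon_k(v)>1/2$, and \emph{$k$-good} otherwise. Then
\begin{equation}\label{bad}
\sum_v\epsilon_k(v)\le2^k\eta^2N,\qquad\#\{k\text{-bad nodes}\}\le2^{k+1}\eta^2N .
\end{equation}
Moreover,
\begin{equation}\label{low}
\sum_{v\notin V_k}\ \sum_{u\in\Nb(v)}\tilde A_{uv}\le\sum_{v\notin V_k}\sqrt{D_vr_v}\le2^{k/2}\eta N .
\end{equation}
For fixed $k$, primes refer to the subgraph induced on $V_k$. Thus $D_v'=(1-\epsilon_k(v))D_v$.

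\paragraph{The first sum in \eqref{split}.} Here $k\ge1$ and $t>4^{-k}$. By \eqref{pred}, the predecessors of $v$ are a sample of $V_k$ at rate $t$. We pass from $H$ to the subgraph on $V_k$, and then to the sample.

For $u,v\in V_k$, including $u=v$, we have $0\le\tilde A'_{uv}-\tilde A_{uv}\le\tilde A'_{uv}(\epsilon_k(u)+\epsilon_k(v))$. By \eqref{bad}, \eqref{low} and $\|\tilde A'\|\le1$,
\[
\sum_{v\in V_k}\|z_v'-z_v\|\le2^{k/2}\eta N+2\sqrt N\Big(\sum_v\epsilon_k(v)^2\Big)^{1/2}\le3\cdot2^{k/2}\eta N .
\]
Edges with two $k$-good endpoints contribute at most $4\eta^3N$ to $\sum_vr_v'$. The other edges contribute at most $2\sum_{v\text{ $k$-bad}}r_v'\le2^{k+1}\eta^2N$. So $\sum_vr_v'\le2^{k+2}\eta^2N$. By \eqref{sample}, sampling changes the neighbor parts by at most $8\cdot2^{3k/2}\eta N$ in total expectation.

By \eqref{bin}, sampling changes the self part of a $k$-good node by at most $1/(tD_v')\le2^{k+1}\eta$ in expectation. For a $k$-bad node the change is at most one. The total is at most $2^{k+2}\eta N$.

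Hence $\sum_{v\in V_k}g_v(t)\le15\cdot2^{3k/2}\eta N$. The interval has length $3\cdot4^{-k}$, so the first sum is at most
\[
45\,\eta N\sum_{k\ge1}2^{-k/2}\le109\,\eta N .
\]

\paragraph{The second sum in \eqref{split}.} Here $v\in V_k\setminus V_{k+1}$ and $t\le4^{-k}$, and sums over $v$ are restricted to this set. We bound the two neighbor parts separately. By \eqref{low}, the neighbor parts in $H$ have total norm at most $\sqrt2\cdot2^{k/2}\eta N$.

Let $I_u$ indicate that $u$ precedes $v$, and let $B_u$ be one plus the degree of $u$ at the arrival of $v$. By the Cauchy--Schwarz inequality, the neighbor part on arrival has norm at most $(\sum_{u\in\Nb(v)}I_u/B_u)^{1/2}$. By \eqref{pred}, only nodes of $V_k$ precede $v$. They do so independently, with probabilities between $t$ and $4^{-k}$. So \eqref{bin} gives $\E[I_u/B_u]\le4^{-k}/(tD_u')$. Separating $k$-good and $k$-bad $u$, we get
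\[
\sum_v\ \sum_{u\in\Nb(v)\cap V_k}\frac1{D_u'}\le2\sum_vD_vr_v+\#\{k\text{-bad nodes}\}\le6\cdot2^k\eta^2N .
\]
The neighbor parts on arrival thus have total expected norm at most $\sqrt6\,2^{k/2}\eta N(4^kt)^{-1/2}$.

The self part changes by at most $1/B_v-1/D_v$. If $k=0$, all of $V_1$ precedes $v$, so this is at most $\epsilon_1(v)$. If $k\ge1$ and $v$ is $(k+1)$-good, we apply \eqref{bin} to its neighbors in $V_{k+1}$ and get $\E[1/B_v]\le2\cdot4^k/D_v\le2^{k+1}\eta$. For a $(k+1)$-bad node the change is at most one. By \eqref{bad}, the total is at most $6\cdot2^k\eta N$ for every $k\ge0$.

Integrating over $t$, the second sum is at most
\[
\sum_{k\ge0}\big(\sqrt2+2\sqrt6+6\big)2^{-k}\eta N\le26\,\eta N .
\]
The two sums together are at most $135\,\eta N$, as claimed.

\subsection{Proof of Theorem~\ref{t:main}}
The lower bound follows from Theorem~\ref{t:lower} and Proposition~\ref{p:tile}(i). The map $z\mapsto\ell(\phi(zW),y)$ is $1$-Lipschitz, so the order of Theorem~\ref{t:upper} has $|\E_\pi\Delta(H,\pi)|\le135\rho(H)^{1/3}$ for every task. Proposition~\ref{p:tile}(ii) gives the upper bound.

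\paragraph{The exponent $1$.} For large $N$, take a star on $N$ nodes and add $m=\lceil\sqrt N\,\rceil$ disjoint edges between its leaves. Then $m/(2N)\le\rho\le2(m+1)/N$. Insert the center first, then the unmatched leaves, and then the rest. The $j$-th unmatched leaf has $\|z_v^\pi-z_v\|\le(2j+2)^{-1/2}$, and the loss of any other node changes by at most one. So for every task,
\[
|\Delta(H,\pi)|\le\frac{2m+1+\sqrt{2N}}N\le\frac{5m}N\le10\rho .
\]
Proposition~\ref{p:tile}(ii) gives $\kappa_1\le10\rho$.

\paragraph{The exponent $1/3$.} Take the complete bipartite graph with $m-1$ hubs and $4m^3-1$ leaves. It has $N=4m^3+m-2$ nodes and $\rho=2/N$. Use the constant feature $1$, the weight $1$ and the loss $\min(z,1)$. If the $(j-1)$-th leaf arrives when $i-1$ hubs are present, its output is
\[
F(i,j)=\frac1i+\frac{i-1}{\sqrt{ij}},\qquad 1\le i\le m,\quad2\le j\le4m^3 .
\]
Its final output is $F(m,4m^3)$. The function $F$ is nonincreasing in $j$. For $j\ge m^3$ it is also nonincreasing in $i\in[1,m]$, because
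\[
\partial_iF=\frac1{i^2}\Big(\frac{i^{3/2}+i^{1/2}}{2\sqrt j}-1\Big)\le0 .
\]
So in any order, every leaf has at least its final loss on arrival. The first $m^3-1$ leaves have loss at least $F(m,m^3)=F(m,4m^3)+\frac{m-1}{2m^2}$, a number that is at most one. Each hub contributes at least $-1$. Therefore
\[
\Delta(H,\pi)\ge\frac1N\Big(\frac{(m^3-1)(m-1)}{2m^2}-(m-1)\Big)=\frac{1-o(1)}{8m}.
\]
Since $\rho^{1/3}\le1/m$, Proposition~\ref{p:tile}(i) gives $\kappa_1\ge\rho^{1/3}/10$ for large $m$.

\subsection{Proof of Theorem~\ref{t:deep}}
Suppose that $\langle\E\rho_n\rangle_T\to\gamma>0$ along a sequence of horizons $T$. All limits in $T$ below are taken along this sequence or a subsequence. We construct a task with $\limsup_n\E\gap_n>0$. It detects the size of the receptive field after the hubs have been removed.

Let $\mathbb P_T$ and $\E_T$ refer to the following experiment. Independently of the graph and the data, choose $n\le T$ with probability proportional to $1/(n+1)$, and then choose $v$ uniformly in $[n]$.

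Let $\delta_u$ be the number of nonzero entries in row $u$ of $P$. These entries equal $(\delta_u\delta_w)^{-1/2}$, and a \emph{walk} follows such entries. By hypothesis, $\E_T\delta_v(G_n)$ is bounded in $T$. A node is \emph{$K$-light} if $\delta_u\le K$, in $G_n$ unless another graph is named. Let $\Pi_K$ be the coordinate projection onto the $K$-light nodes, and put $P_K=\Pi_KP\Pi_K$. In $G_n$, let $\cB_K(v)$ be the set of endpoints of walks of length $L$ from $v$ that use only $K$-light nodes. Let $\cB_K^-(v)\subseteq\cB_K(v)$ be defined in the same way, using only nodes of $[v]$.

\paragraph{Step 1: light neighborhoods are tight.} Let $\omega_K(v)$ count the walks of length at most $L+1$ from $v$ that use only $K$-light nodes. We claim that, along a subsequence, there is an $M$ such that
\begin{equation}\label{tight}
\lim_T\mathbb P_T(\omega_K(v)>M)\le\gamma/8\qquad\text{for every }K .
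\end{equation}
This is a compactness argument as in local weak convergence \citep{benjamini}, with infinite degrees allowed. A word $(i_1,\dots,i_j)$ of positive integers, with $0\le j\le L+1$, describes the walk from $v$ whose $m$-th step takes the $i_m$-th nonzero entry of the current row. Label the word by the value of $\delta$ at the endpoint, or by $\infty$ if there is no such walk. The labeling lies in a countable product of copies of the compact space $\{0,1,\dots,\infty\}$, so its law converges along a subsequence.

Now $\omega_K$ counts the words in which every prefix has label at most $K$ and every letter is at most the label of the prefix before it. This defines a continuous integer-valued function on the product space. Also $\sup_K\omega_K$ is finite at every point, since it is at most the size of a finitely branching tree of finite depth. Choosing $M$ so that $\sup_K\omega_K>M$ has probability at most $\gamma/8$ under the limit law proves \eqref{tight}.

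Passing to a further subsequence, we may assume that $q(K)=\lim_T\E_T2^{-|\cB_K(v)|}$ exists for every $K$. It is nonincreasing in $K$. Call its limit $q$.

\paragraph{Step 2: light neighborhoods grow.} Let $K_*=\lceil8/\gamma\rceil$. Edges with an endpoint of degree above $K_*$ contribute at most $2/K_*$ to $\rho_n$. Assign every other edge to its earlier endpoint. The edges assigned to one node contribute at most $2/n$. Hence at least a fraction $\rho_n/2-1/K_*$ of the nodes have degree at most $K_*$ and a later neighbor of degree at most $K_*$.

Fix $K>K_*$. Let $u$ be such a node, with such a later neighbor $u'$, and suppose that $\omega_K(u)\le M$. By \eqref{tight}, the lower limit of the expected fraction of these nodes is at least $\gamma/4$. There is a $K$-light node $w\in\Nb(u)\cup\{u\}$ with $\cB_K^-(w)\ne\cB_K(w)$, as the following cases show.
\begin{itemize}
\item If $P=\tilde A$ or $L$ is odd, take $w=u$. Then $u'\in\cB_K(u)\setminus\cB_K^-(u)$.
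\item Otherwise, if $u'$ is the only $K$-light neighbor of $u$, take $w=u$. Then $\cB_K^-(u)$ is empty and $u\in\cB_K(u)$.
\item In the remaining case, let $w$ be the earliest $K$-light neighbor of $u$. Every other $K$-light neighbor of $u$ lies in $\cB_K(w)\setminus\cB_K^-(w)$.
\end{itemize}
Since $\omega_K(u)\le M$, we have $|\cB_K(w)|\le M$, and $\Nb(w)\cup\{w\}$ contains at most $M$ nodes that are $K$-light. So each $w$ arises from at most $M$ nodes $u$. It follows that
\begin{equation}\label{gain}
\liminf_T\E_T2^{-|\cB_K^-(v)|}\ge q+\beta\quad\text{for every }K>K_*,\qquad\text{where }\beta=\frac{\gamma\,2^{-M}}{4M}.
\end{equation}

\paragraph{Step 3: the task and its training loss.} Put $\varepsilon=\beta/10$. Fix $K$ with $q(K)\le q+\varepsilon$, and put $\theta=\varepsilon K^{-L}$. Let the scalar feature $\xi_u$ be zero with probability $1/2$, and uniform on $[-1,1]$ otherwise. Take
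\[
W_1=\frac1{\sqrt2}\begin{pmatrix}1&-1\end{pmatrix},\qquad W_l=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad(l\ge2).
\]
The output at $v$ is $c\,(\phi(Z),\phi(-Z))$, where $Z=(P^L\xi)_v$ and $c=2^{1/2-L}$. Use the loss $(c\theta-\|z\|)_+$. It equals $c\theta\,\psi(Z)$, where $\psi(x)=(1-|x|/\theta)_+$. Write $Z^{\rm now}$ and $Z^{\rm arr}$ for the values of $Z$ in $G_n$ and in $G_v$.

In $Z^{\rm now}$, each feature in $\cB_K(v)$ has coefficient at least $K^{-L}$. Condition on the graph and on which features are nonzero. If one of the features in $\cB_K(v)$ is nonzero, then $|Z^{\rm now}|\le\theta$ has probability at most $\theta K^L=\varepsilon$. Therefore
\begin{equation}\label{now}
\limsup_T\E_T\psi(Z^{\rm now})\le q(K)+\varepsilon\le q+2\varepsilon .
\end{equation}

\paragraph{Step 4: the loss on arrival.} In this step the matrices are those of $G_v$. Since $\delta_v(G_v)\le\delta_v(G_n)$, we can choose $K_0\ge1$ with $\mathbb P_T(\delta_v(G_v)>K_0)\le\varepsilon$ for all $T$. Let $x_0=e_v$ be the coordinate row vector, and for $j\in[L]$ define
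\[
K_j=\Big\lceil\Big(\frac{LK_0\cdots K_{j-1}}{\varepsilon\theta}\Big)^2\Big\rceil,\qquad x_j=x_{j-1}P\,\Pi_{K_j}.
\]
Suppose that $\delta_v(G_v)\le K_0$. Then $\|x_{j-1}\|_1\le K_0\cdots K_{j-1}$, and every row of $P(I-\Pi_{K_j})$ has norm at most $K_j^{-1/2}$. Each projection therefore changes the vector by at most $\varepsilon\theta/L$. Since $\|P\|\le1$, we get $\|e_vP^L-x_L\|\le\varepsilon\theta$. Entrywise, $x_L\le e_vP_{K_L}^L\le e_vP^L$, so
\[
\|e_vP^L-e_vP_{K_L}^L\|\le\varepsilon\theta .
\]
Let $\cB'$ be the support of $e_vP_{K_L}^L$, and put $Z'=e_vP_{K_L}^L\xi$. Given the graph, $Z'=0$ with probability at least $2^{-|\cB'|}$. The features are independent and centered, so $\E|Z^{\rm arr}-Z'|\le\varepsilon\theta$. Allowing for the event $\delta_v(G_v)>K_0$, we obtain
\[
\E_T\psi(Z^{\rm arr})\ge\E_T2^{-|\cB'|}-2\varepsilon .
\]

It remains to compare lightness in $G_v$ with lightness in $G_n$. For $K'>K_*$, we have $\cB'\subseteq\cB_{K'}^-(v)$ unless some node $h$ with $\delta_h(G_n)>K'$ is joined to $v$ by a walk of length at most $L$ that is $K_L$-light in $G_v$. Traversed from $h$, each step of such a walk either stays in place or moves to one of the $K_L$ earliest neighbors of the current node. So each $h$ accounts for at most $(K_L+1)^L$ nodes $v$. The expected fraction of such nodes $h$ is $O(1/K')$, uniformly in $T$. For large $K'$, the inclusion thus fails with probability at most $\varepsilon$. By \eqref{gain},
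\[
\liminf_T\E_T\psi(Z^{\rm arr})\ge q+\beta-3\varepsilon .
\]
Together with \eqref{now}, this gives $\liminf_T\langle\Delta_n\rangle_T\ge c\theta\beta/2$ along our subsequence. By Proposition~\ref{p:avg}, $\limsup_n\E\gap_n>0$.

\subsection{Proof of Proposition~\ref{p:two}}
The graph has $N=k(k+1)$ nodes and $k^2+\binom k2$ edges, all of which meet the $k$ hubs. This gives the bounds on the average degree and on $\rho$. Theorem~\ref{t:main} then gives $\kappa_1(H_k)\to0$.

For two layers, use the constant feature $1$, the weights $W_1=W_2=1$ and the loss $(1/2-z)_+$. The output vector is $\hat A^2\mathbf 1$. In $H_k$ each of its entries is at least $k/(2k-1)>1/2$, so the training loss is zero.

Fix any order. Consider one of the last $k/2$ hubs and one of the first $k/8$ leaves of that hub. If the leaf arrives before its hub, its output is zero. Otherwise, at its arrival the hub is adjacent to $i\ge k/2$ other hubs, each of degree at least $i$, and to $j\le k/8$ leaves. The output of the leaf is then at most
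\[
\frac{j+\sqrt i}{i+j}\le\frac15+\sqrt{\frac2k}\le\frac14 .
\]
So $k^2/16$ leaves have loss at least $1/4$ on arrival, and $\Delta(H_k,\pi)\ge k/(64(k+1))\ge1/65$. Proposition~\ref{p:tile}(i) completes the proof.

\subsection{Proof of Proposition~\ref{p:rank}}
The eigenvalues of $\hat A$ lie in $[-1,1]$, and $\hat A$ has the same rank as $A$. Hence $n\rho_n\le{\rm rank}\,A(G_n)$. If node $t+1$ arrives with the same neighbor set as an old node, it repeats a row and a column of $A$, so the rank is unchanged. Given $G_t$, this fails with probability at most ${\rm TV}_t$, and the rank then increases by at most two. Since $A(G_1)=0$, summing over $t<n$ proves the claim.

\end{document}
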